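\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Cal}{\mathsf{Cal}}
\newcommand{\SMCal}{\mathsf{SMCal}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\OAL}{\mathsf{OAL}}
\newcommand{\rel}{\operatorname{rel}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

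\title{Dimension-Free Swap Multicalibration of Identifiable Properties:\\ Root Finding and a Doubly Exponential Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistic is elicitable if it minimizes an expected loss, and identifiable if it is the root of an expected identification function. For scalar statistics the two notions essentially coincide, and Hu, Luo, Senapati and Sharan \cite{HLSS25} showed that the identification function alone suffices for oracle-efficient online swap multicalibration. Their method discretizes the predictions, which is exponentially costly for a statistic with values in $\R^d$. Rates that do not depend on $d$ have recently been obtained for the mean.

In this paper, we determine which Lipschitz identification functions admit dimension-free rates. Under a richness condition, they are exactly those whose approximate roots can be found with a dimension-free number of noisy evaluations. A forecaster that is calibrated after $T$ rounds yields a root finder with $T+1$ queries. Conversely, a root finder with $Q$ queries yields an oracle-efficient forecaster that is swap multicalibrated after a number of rounds doubly exponential in $Q$. Our main result is that both exponentials are necessary. For monotone identification functions, which describe saddle points and equilibria, the optimal dimension-free $\ell_1$ error is $T/\log\log T$, up to a factor $(\log\log\log T)^2$. Average error $\eps$ therefore takes $\exp\exp(\tilde\Theta(1/\eps))$ rounds, whereas $\exp(\tilde O(1/\eps^2))$ rounds suffice when the identification function is the gradient of a loss. With neither structure, constant error takes $2^{\Omega(d)}$ rounds.
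\end{abstract}

\section{Introduction}

Predictive models are often asked for a vector: the coefficients of a local regression, a robust allocation, or the equilibrium prices of a market. \emph{Calibration} is the basic consistency check on such forecasts. If we pool the occasions on which the forecast was $p$, the statistic of the pooled data should be $p$. \emph{Multicalibration} \cite{HKRR18} repeats this check within every subpopulation in a given class, and \emph{swap multicalibration} \cite{GKR23} lets the subpopulation depend on $p$. For scalar statistics, we know which ones can be multicalibrated \cite{NR23}, and the known rates are optimal in the worst case \cite{HLSS25,CLNR26}. This paper studies the same questions when the statistic has many coordinates.

\subsection{Online Multicalibration of Vector-Valued Properties}

Let $\B$ be the Euclidean unit ball of $\R^d$, let $\cX$ be a set of contexts, and let $\cY$ be a set of outcomes. A property is specified by an \emph{identification function} $V:\B\times\cY\to\B$. Its value at a distribution $P$ is the root, or set of roots, of $V(\cdot,P):=\E_{y\sim P}V(\cdot,y)$. For example, $V(p,y)=(p-y)/2$ identifies the mean of $y\in\B$.

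In each round $t\in[T]$, a forecaster sees a context $x_t$, predicts $p_t\in\B$, and then sees an outcome $y_t$. Write $n_p$ for the number of rounds with prediction $p$. For $\cF\subseteq[-1,1]^{\cX}$, the $\ell_r$-swap multicalibration error is
\begin{equation}\label{eq:def}
\SMCal_{V,r}(\cF):=\sum_{p:\,n_p>0} n_p\,\sup_{f\in\cF}\Big\|\frac1{n_p}\sum_{t:\,p_t=p}f(x_t)V(p,y_t)\Big\|^r .
\end{equation}
This is the definition of \cite{HLSS25} with the Euclidean norm in place of the absolute value. The calibration error $\Cal_{V,r}$ is the case $\cF=\{1\}$. We assume throughout that $1\in\cF$, so that
\[
\Cal_{V,1}\le\SMCal_{V,1}(\cF)\le\sqrt{T\cdot\SMCal_{V,2}(\cF)}.
\]
We prove upper bounds for $\SMCal_{V,2}$ and lower bounds for $\Cal_{V,1}$, so each applies to all three quantities.

\subsection{Elicitation versus Identification}

The algorithm of \cite{HLSS25} needs $V$ to be Lipschitz and to have the right sign at the ends of the prediction interval. We impose the $d$-dimensional version of these conditions on each outcome.

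\begin{assumption}\label{ass}
For every $y\in\cY$, the map $V(\cdot,y):\B\to\B$ is $1$-Lipschitz, and $\ip{V(p,y)}{p}\ge0$ whenever $\|p\|=1$.
\end{assumption}

We call $V$ a \emph{gradient} if $V(\cdot,y)=\nabla\ell(\cdot,y)$ for some loss $\ell$. This is how identification functions arise from elicitation. We call $V$ \emph{monotone} if $\ip{V(p,y)-V(p',y)}{p-p'}\ge0$ for all $p,p',y$. Gradients of convex losses are monotone. So are the maps that identify saddle points of convex--concave losses, equilibria of monotone games, and fixed points of nonexpansive maps.

When $d=1$, every $V$ is a gradient. More generally, scalar elicitability and identifiability are equivalent under mild conditions \cite{SPWZ14}. When $d\ge2$, most vector fields are not gradients, so it makes sense to ask whether a loss helps the forecaster.

\subsection{Related Work}

For properties of small dimension:
\begin{itemize}[leftmargin=*]
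\item Noarov and Roth \cite{NR23} linked multicalibration to elicitation. Hu et al.\ \cite{HLSS25} achieved $\SMCal_{V,2}(\cF)=\tilde O(T^{1/3})$ for $d=1$, given an online agnostic learner with square-root regret. Collina et al.\ \cite{CLNR26} proved a matching lower bound for means.
\item For vector-valued outcomes, Farina and Perdomo \cite{FP26} obtain $\ell_1$ calibration error of order $T^{(d+1)/(d+2)}$. For $d$ properties that are identified one after another, Lu et al.\ \cite{LBPK26} prove that the batch sample complexity is $\tilde\Theta(\eps^{-(d+2)})$. In both cases the cost is exponential in $d$.
\end{itemize}
In high dimensions:
\begin{itemize}[leftmargin=*]
\item The swap regret algorithms of \cite{DDFG24,PR24} have no dependence on the number of actions beyond that of external regret. Peng \cite{Peng25} and Fishelson et al.\ \cite{FGMS25} broke the curse of dimensionality for calibrating means. On the Euclidean ball, $\exp(\Theta(1/\eps))$ rounds are now known to be sufficient \cite{FM26} and necessary \cite{Tang26}.
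\item Swap regret also controls $\Cal_{V,2}$ when $V$ is the gradient of a smooth convex loss. This route requires a loss, so it does not apply to a general $V$.
\end{itemize}
These results leave the following question open.
\begin{center}
\emph{Which identifiable properties can be swap multicalibrated at a rate independent of their dimension,\\ and what does it cost to have an identification function but no loss?}
\end{center}

\subsection{Contributions}

We answer the first part with a characterization and the second with nearly tight rates (Table~\ref{tab}). Assumption~\ref{ass} is in force in all statements, and $T$ exceeds an absolute constant. Our algorithm accesses $\cF$ through the same scalar oracle as \cite{HLSS25}.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Identification function & Rounds for average $\ell_1$ error $\eps$ & Reference\\
\midrule
Mean (no contexts) & $\exp(\Theta(1/\eps))$ & \cite{FM26,Tang26}\\
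Gradient & $\exp(\tilde O(1/\eps^2))$ & Theorem~\ref{thm:ends}(a)\\
Monotone & $\exp\exp(\tilde\Theta(1/\eps))$ & Theorem~\ref{thm:mono}\\
Arbitrary & $2^{\Omega(d)}$ for a constant $\eps$ & Theorem~\ref{thm:ends}(b)\\
\bottomrule
\end{tabular}
\caption{Worst-case round complexity for large $d$. Our upper bounds hold for swap multicalibration against any fixed class with regret $O(n^\alpha)$, $\alpha<1$. Our lower bounds hold without contexts.}
\label{tab}
\end{table}

\begin{definition}[Online agnostic learner \cite{BPS09}]
At step $t$, an $\OAL$ offers a function $q_t:\cX\to[-1,1]$ and then receives a pair $(x_t,\kappa_t)\in\cX\times[-1,1]$. It guarantees, for every $n$,
\[
\sup_{f\in\cF}\sum_{t\le n}\big(f(x_t)-q_t(x_t)\big)\kappa_t\le\Reg(n),
\]
where $\Reg$ is nonnegative and nondecreasing. We write $\varrho_T:=\sup_{n\ge\sqrt T}\Reg(n)/n$.
\end{definition}

Thus $\varrho_T=0$ for plain calibration, and $\varrho_T=O(T^{-1/4}\sqrt{\log|\cF|})$ for a finite class. The characterization is in terms of the following offline task.

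\begin{definition}[Root finder]
A $Q$-query $(\eps,\tau)$-root finder for $V$ is a deterministic rule that chooses points $q_1,\dots,q_Q\in\B$, where $q_i$ is a function of answers $a_1,\dots,a_{i-1}\in\B$. For every distribution $P$, if $\|a_i-V(q_i,P)\|\le\tau$ for all $i<Q$, it must ensure $\|V(q_Q,P)\|\le\eps$.
\end{definition}

We say that $V$ is \emph{$\sigma$-rich} if every mixture $V(\cdot,P)$ equals $V(\cdot,y)$ for some $y\in\cY$, and there are outcomes $y_+,y_-$ with $\|V(p,y_+)-V(p,y_-)\|\ge\sigma$ for all $p$. The mean is $1$-rich. So is the function $V(p,y)=y(p)$ whose outcomes are all the gradients, all the monotone maps, or all the maps allowed by Assumption~\ref{ass}: take $y_\pm(p)=(p\pm e_1)/2$.

\begin{theorem}[Calibration and root finding]\label{thm:equiv}
Let $0<\tau\le\eps\le1/2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $V$ has a $Q$-query $(\eps,\tau)$-root finder, then Algorithm~\ref{alg} achieves $\E[\SMCal_{V,2}(\cF)]=O(\eps^2T)$ whenever $\frac{\log\log T}{\log T}+\varrho_T\le\tau^{4Q}$.
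\item If $V$ is $\sigma$-rich and some forecaster achieves $\E[\Cal_{V,1}]<2^{-13}\sigma\eps^3T$ against every adversary, then $V$ has a $(T+1)$-query $(\eps,\eps/8)$-root finder.
\end{enumerate}
\end{theorem}

Fix $\sigma>0$ and any family of $\sigma$-rich identification functions, of arbitrary dimensions. Theorem~\ref{thm:equiv} shows that the following are equivalent:
\begin{itemize}[leftmargin=*]
\item calibration error $o(T)$ is achievable uniformly over the family;
\item for every $\cF$ with a sublinear-regret $\OAL$, swap multicalibration error $o(T)$ is achievable uniformly over the family;
\item for every $\eps>0$ there are $Q$ and $\tau>0$ such that each member has a $Q$-query $(\eps,\tau)$-root finder.
\end{itemize}
The horizon in part (a) is doubly exponential in $Q$. Our main result shows that this cannot be avoided, because monotone maps have root finders with $\tilde O(1/\eps)$ queries.

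\begin{theorem}[Monotone identification functions]\label{thm:mono}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $V$ is monotone and $\varrho_T\le1/\log T$, then in every dimension Algorithm~\ref{alg} achieves
\[
\E[\SMCal_{V,2}(\cF)]\le CT\left(\frac{(\log\log\log T)^2}{\log\log T}\right)^{2}.
\]
\item For every $d\ge(\log T)^C$, there is a monotone $V$ on a finite outcome set, with exactly one root for every $P$, and an oblivious adversary with the following property. For every forecaster, with probability at least $1-1/T$, the error after $t$ rounds satisfies
\[
\Cal_{V,1}\ge\frac{c\,t}{\log\log T}\qquad\text{for all }t\le T.
\]
\end{enumerate}
\end{theorem}

The lower bound is information-theoretic: the forecaster knows $V$, sees each outcome in full, and has unlimited computation. In dimension $\mathrm{poly}(T)$, it holds even for the equilibrium of a quadratic zero-sum game (Remark~\ref{rem:games}). The next result gives the two points of comparison.

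\begin{theorem}[Gradients and arbitrary maps]\label{thm:ends}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $V$ is a gradient, then Algorithm~\ref{alg} achieves $\E[\SMCal_{V,2}(\cF)]=O\big(T\frac{\log\log T}{\log T}+T\varrho_T\big)$ in every dimension.
\item There is an absolute constant $c>0$ such that, for every large $d$, some $V$ forces $\E[\Cal_{V,1}]\ge cT$ on every forecaster at every horizon $T\le2^{cd}$.
\end{enumerate}
\end{theorem}

For a concrete comparison, let the target error be a small constant multiple of $1/\log d$. Every gradient can then be calibrated in $\exp(\tilde O(\log^2d))$ rounds, while some monotone identification function needs $\exp(d^{\Omega(1)})$ rounds.

\begin{remark}[Scope]
The upper bounds hold in expectation, and they make at most $T^{1/16}\log^2T$ oracle evaluations per round. The two parts of Theorem~\ref{thm:mono} differ by a factor $(\log\log\log T)^2$ in $\ell_1$ error. In Theorem~\ref{thm:ends}(b), roots need not be unique. We have not optimized any constants.
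\end{remark}

\section{Technical Overview}

\subsection{Warm up with gradients: a loss is a potential}

Suppose $V=\nabla\ell$ and some $f\in\cF$ detects a bias $u$ on the rounds with prediction $p$. Then moving from $p$ in the direction $-f(x)u$ lowers the loss on these rounds. We attach to $p$ a learner that looks for such a move, attach further learners to the points it moves to, and continue to depth $L$. The loss is bounded, so a learner at a uniformly random depth gains only $O(1/L)$ per round. The point at that depth is therefore nearly multicalibrated. Predicting at a random depth of a tree of slowly changing learners is the idea of \cite{DDFG24,PR24}.

The tree must have far fewer than $T$ nodes. Each learner must therefore use very few distinct moves, although these are vectors in $\R^d$ that depend on the context. Lemma~\ref{lem:auditor} achieves this with $\mathrm{poly}(L)$ moves and only a scalar oracle.

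\subsection{From a root finder to a potential}

Without a loss, we forecast the entire \emph{transcript} $(a_1,\dots,a_Q)$ of a root finder, and we predict its last query. Correcting $a_i$ lowers the squared error of the $i$-th answer. It also changes the later queries, and so it can spoil all the later answers. We weight the squared errors geometrically, so that progress on one answer pays for any damage to the later ones. This produces a potential whose smallest weight is exponentially small in $Q$. The tree then needs exponential depth, and hence doubly exponential size.

\subsection{Why two exponentials are necessary}

A prediction first made in round $s$ is independent of any random vector that the adversary first uses in round $s$ or later. Call such a vector \emph{fresh}. It suffices to design outcomes for which the root of every mixture $\lambda$ of rounds $s,\dots,T$ is substantially correlated with fresh vectors. Lower bounds for means use this principle; see \cite{Tang26} and the references there. For means, the forecaster can dilute the correlation to $1/\log T$ by spreading $\lambda$ over all $\log T$ time scales.

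The root of a monotone map can carry out a computation on $\lambda$. We make it binary search over the time scales for one at which a constant fraction of $\lambda$ lies beyond the dyadic interval containing $s$. A single fresh vector is known to all the rounds in that fraction. The search has $K=O(\log\log T)$ steps. Each step is a rotation, so no signal is lost, and the resulting map is $\Omega(1/K)$-strongly monotone. Every prediction is then at constant distance from the root of its own mixture, and it has error $\Omega(1/K)$. The rotations come from the skew-symmetric part of the Jacobian, which vanishes for gradients.

\begin{remark}[Other sources]
Binary search over the levels of a tree is the idea behind van Emde Boas trees \cite{vEB75}. Encoding a product of rotations in a damped linear system, padded with idle steps, follows the hardness proof for matrix inversion in \cite{HHL09}. Nearly orthogonal random vectors were used to compress a swap regret lower bound in \cite{DFGSZ24}. Computational reductions between fixed points and learning appear in \cite{HK07,HK12}; Theorem~\ref{thm:equiv}(b) is an information-theoretic counterpart.
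\end{remark}

\section{Preliminaries}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\Pi$ for the projection onto $\B$. Logarithms are natural, and distributions $P$ on $\cY$ are finitely supported. The notation $O(\cdot)$ hides only absolute constants.

\subsection{Problem Setting}

The forecaster knows $V$ and $T$. The adversary may randomize, and may choose $(x_t,y_t)$ using everything that happened before round $t$. It does not see the forecaster's randomness in round $t$. An \emph{oblivious} adversary draws the whole sequence in advance.

Every continuous map $U:\B\to\R^d$ with $\ip{U(p)}p\ge0$ on the unit sphere has a root. Indeed, $p\mapsto\Pi(p-U(p))$ has a fixed point by Brouwer's theorem. At that point either $U(p)=0$, or $\|p\|=1$ and $U(p)$ is a negative multiple of $p$, which is excluded. In particular, every $V(\cdot,P)$ has a root.

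By Cauchy--Schwarz, $\|v+v'\|^2/(n+n')\le\|v\|^2/n+\|v'\|^2/n'$. Hence we may bound $\SMCal_{V,2}$ by splitting the rounds with a common prediction into smaller sets and summing the expression in \eqref{eq:def} over those sets.

\subsection{Regret Minimization}

We use the following guarantee of Hedge \cite{FS97}. With $N\ge2$ experts, a known horizon $H$, and gains in $[-G,G]$, its regret on every prefix is $O(G\sqrt{H\log N})$.

\section{Algorithm}

Throughout this section, $L:=\lfloor\log T/(16\log\log T)\rfloor$. Thus $L\ge6$ and $L^{8L}\le\sqrt T$.

\subsection{Auditing with Few Directions}

\begin{lemma}\label{lem:auditor}
Let $n$ be a positive multiple of $L^4$. There is a procedure, the \emph{auditor}, that uses at most $L^L$ copies of $\OAL$ and processes up to $n$ pairs $(x_t,g_t)\in\cX\times\B$. Before the $t$-th pair, it offers a distribution $\pi_t(x)$ on $\B$ for each context $x$. On every input sequence:
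\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the supports of $\pi_t(x)$, over all $t$ and $x$, contain at most $2L^6$ points in total;
\item for every $1\le n'\le n$,
\[
\sum_{t\le n'}\E_{u\sim\pi_t(x_t)}\Big[\ip u{g_t}-\tfrac12\|u\|^2\Big]\ge\frac1{4n'}\sup_{f\in\cF}\Big\|\sum_{t\le n'}f(x_t)g_t\Big\|^2-\Reg(n)-O(n/L).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Reducing the dimension.} We use the online PCA rule of Karnin and Liberty \cite{KL15}. Keep an orthonormal list $e_1,e_2,\dots$, initially empty, and let $C_t=\sum_{i\le t}g_ig_i^\top$. At the end of step $t$, consider the compression of $C_t$ to the orthogonal complement of the list. As long as it has an eigenvalue above $n/L$, append a corresponding unit eigenvector. Since $\tr C_t\le n$, the list always has fewer than $L$ vectors.

Let $\hat g_t\in\R^L$ hold the coordinates of $g_t$ along the list as it stands at the start of step $t$, padded with zeros. Let $r_t$ be the component of $g_t$ orthogonal to that list. We claim that $\|\sum_{t\le n'}r_tr_t^\top\|\le n/L+1$.

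To see this, let $t_j$ be the step at which $e_j$ is appended. Complete the list after step $n'$ to an orthonormal basis using eigenvectors of the remaining compression, and set $t_j=n'$ for these. Then $\ip{e_j}{r_t}$ equals $\ip{e_j}{g_t}$ for $t\le t_j$ and is zero afterwards. So for $i\le j$, the $(i,j)$ entry of $\sum_{t\le n'}r_tr_t^\top$ is $e_i^\top C_{t_i}e_j$. This vanishes for $i<j$, because $e_i$ is an eigenvector of the compression of $C_{t_i}$ to a subspace containing $e_j$. For $i=j$, it is at most $e_i^\top C_{t_i-1}e_i+1\le n/L+1$. This proves the claim.

The claim gives $\|\sum_{t\le n'}f(x_t)r_t\|^2\le n'(n/L+1)$ for every $f$. Therefore
\begin{equation}\label{eq:pca}
\frac1{4n'}\Big\|\sum_{t\le n'}f(x_t)g_t\Big\|^2\le\frac{n'}2\|\bar g_f\|^2+\frac nL,
\qquad \bar g_f:=\frac1{n'}\sum_{t\le n'}f(x_t)\hat g_t .
\end{equation}

\emph{Learning a direction.} Let $\mathcal N$ be an $L^{-1/2}$-net of the unit ball of $\R^L$, of size at most $(1+2\sqrt L)^L\le L^L$. For each $c\in\mathcal N$, run a copy of $\OAL$ on the pairs $(x_t,\ip c{\hat g_t})$, and call its functions $q_{t,c}$. Treat $c$ as an expert with gain
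\[
G_t(c)=q_{t,c}(x_t)\ip c{\hat g_t}-\tfrac12\|c\|^2 .
\]
For the point $c$ of the net closest to $\bar g_f$,
\begin{equation}\label{eq:net}
\sum_{t\le n'}G_t(c)\ge\frac{n'}2\big(\|\bar g_f\|^2-\|c-\bar g_f\|^2\big)-\Reg(n)\ge\frac{n'}2\|\bar g_f\|^2-\frac n{2L}-\Reg(n).
\end{equation}
Split the $n$ steps into $L^4$ equal blocks, and run Hedge on $\mathcal N$ with one update per block. Its regret on every prefix is $O\big(nL^{-4}\sqrt{L^4\cdot L\log L}\big)=O(n/L)$.

\emph{Rounding.} Let $w$ be the Hedge distribution in the current block. Put $M=\sum_cw(c)cc^\top$, and let $b_1,\dots,b_L$ be an orthonormal eigenbasis of $M$. Given $x$, let $h=\sum_cw(c)q_{t,c}(x)c$. For any signs and $v=\sum_i\pm b_i$,
\[
\ip hv\le\sum_cw(c)|\ip cv|\le\sqrt{v^\top Mv}=\sqrt{\tr M}.
\]
So $\sum_i|\ip h{b_i}|\le\sqrt{\tr M}$. Hence $h$ is the mean of a random vector $\hat u$ with values in $\{\pm\sqrt{\tr M}\,b_i\}_{i\le L}$. Let $\pi_t(x)$ be the law of $u=\sum_j\hat u_je_j$, where the sum runs over the current list.

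We have $\ip u{g_t}=\ip{\hat u}{\hat g_t}$ and $\|u\|^2\le\tr M=\sum_cw(c)\|c\|^2\le1$. So the $t$-th term on the left of (ii) is at least $\sum_cw(c)G_t(c)$. Now (ii) follows from the Hedge bound, \eqref{eq:net} and \eqref{eq:pca}. For (i), there are $L^4$ blocks, at most $L$ lengths of the list, and $2L$ values of $\hat u$ per block.
\end{proof}

\subsection{Achieving Multicalibration from a Potential}

\begin{definition}[Descent scheme]
A descent scheme has a set of states with an initial state $s_0$, and a prediction $p(s)\in\B$ for each state. For each $i\in[Q]$, it has a residual $R_i(s,y)\in\B$, a weight $\omega_i\in(0,1]$, and moves $s\mapsto s\oplus(i,u)$ for $u\in\B$. Finally, it has a slack $\theta\in[0,1]$ and a potential $\Psi(s,y)\in[0,6]$ such that, for all $s,y,i,u$,
\begin{equation}\label{eq:descent}
\Psi(s,y)-\Psi(s\oplus(i,u),y)\ge\omega_i\Big(\ip u{R_i(s,y)}-\tfrac12\|u\|^2-\theta\Big).
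\end{equation}
\end{definition}

We call the right side of \eqref{eq:descent} the \emph{gain} of the move. We also allow the null move, which keeps the state and has gain $0$. Assume that $Q\le L$.

The algorithm keeps a forest with depths $0,\dots,L-1$. Fix a multiple $n_{L-1}$ of $L^4$ in $[\sqrt T,2\sqrt T]$, and put $n_k=L^8n_{k+1}$. Then $n_0\le T$. A node $\nu$ at depth $k$ has:
\begin{itemize}[leftmargin=*]
\item a fixed state $s_\nu$, which is $s_0$ for a root;
\item $Q$ auditors, each with parameter $n_k$;
\item a copy of Hedge on $\{0,\dots,Q\}$ with horizon $n_k$.
\end{itemize}
The node is \emph{open} until it has been updated $n_k$ times. To \emph{draw a move} at context $x$, it samples $i$ from Hedge. If $i=0$ it returns the null move. Otherwise it returns $(i,u)$, where $u$ is sampled from the $i$-th auditor at $x$. Each child of a node is labeled by a move, and its state is the result of that move.

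\begin{algorithm}[ht]
\caption{Swap multicalibration from a descent scheme}\label{alg}
For $t=1,\dots,T$:
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Receive $x_t$. Let $\nu_0$ be the open root, creating one if there is none.
\item For $k=0,\dots,L-1$, let $\nu_k$ draw a move at $x_t$. If $k<L-1$, let $\nu_{k+1}$ be the open child of $\nu_k$ with this label, creating one if there is none.
\item Draw $k_t$ uniformly from $\{0,\dots,L-1\}$. Put $\nu=\nu_{k_t}$ and predict $p(s_\nu)$.
\item Receive $y_t$ and update only $\nu$. Give expert $i\ge1$ the expected gain against $y_t$ of the move offered by auditor $i$, and give expert $0$ gain $0$. Then feed $(x_t,R_i(s_\nu,y_t))$ to auditor $i$, for each $i\in[Q]$.
\end{enumerate}
\end{algorithm}

A round evaluates at most $L\cdot Q\cdot L^L\le T^{1/16}\log^2T$ oracle functions. Let $I_\nu$ be the set of rounds in which $\nu$ is updated, and define
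\[
\mathcal E(\nu):=\max_{i\in[Q]}\ \frac1{|I_\nu|}\sup_{f\in\cF}\Big\|\sum_{t\in I_\nu}f(x_t)R_i(s_\nu,y_t)\Big\|^2,
\]
with $\mathcal E(\nu)=0$ if $I_\nu$ is empty.

\begin{proposition}\label{prop:tree}
Algorithm~\ref{alg} satisfies
$\displaystyle\E\sum_\nu\mathcal E(\nu)\le4\theta T+O\Big(\frac{T}{\min_i\omega_i}\Big(\frac1L+\varrho_T\Big)\Big)$.
\end{proposition}

\begin{proof}
\emph{The total gain is small.} Let $G_t(\nu)$ be the expected gain against $y_t$ of a move drawn by $\nu$ in round $t$. By \eqref{eq:descent}, the gains of the $L$ moves drawn in one round sum to at most $6$. Given the past and $(x_t,y_t)$, these moves are drawn with fresh randomness, and $k_t$ is independent of them. Hence $\E\,G_t(\nu_{k_t})\le6/L$, and
\begin{equation}\label{eq:gain}
\E\sum_\nu\sum_{t\in I_\nu}G_t(\nu)\le6T/L .
\end{equation}

\emph{Each node gains at least its error.} Let $\nu$ have depth $k$. Its copy of Hedge has regret $O(\sqrt{n_k\log(Q+1)})=O(n_k/L)$. Compare it with expert $0$ and with the index attaining $\mathcal E(\nu)$. By Lemma~\ref{lem:auditor}(ii) and $n_k\ge\sqrt T$,
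\begin{equation}\label{eq:node}
\sum_{t\in I_\nu}G_t(\nu)\ge\big(\min_i\omega_i\big)\max\Big\{0,\ \tfrac14\mathcal E(\nu)-\theta|I_\nu|\Big\}-n_k\big(\varrho_T+O(1/L)\big).
\end{equation}

\emph{There are few nodes.} Let $N_k$ be the number of nodes created at depth $k$, and let $T_k$ be the number of rounds with $k_t=k$. By Lemma~\ref{lem:auditor}(i), a node uses at most $2L^6Q+1\le L^8/2$ labels. It has at most one open child per label. At most $T_{k+1}/n_{k+1}$ nodes at depth $k+1$ are no longer open. Therefore
\[
N_0n_0\le n_0+T_0,\qquad N_{k+1}n_{k+1}\le\tfrac12N_kn_k+T_{k+1}.
\]
It follows that $\sum_kN_kn_k\le2(n_0+T)\le4T$. Summing \eqref{eq:node} over all nodes and applying \eqref{eq:gain} finishes the proof.
\end{proof}

\subsection{Bounds for Specific Identification Functions}

\begin{proof}[Proof of Theorem~\ref{thm:ends}(a)]
The states are the points $p\in\B$, each predicting itself. Take $Q=1$, $R_1=V$, $\omega_1=1$, $\theta=0$, and
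\[
p\oplus(1,u)=\Pi(p-u/3),\qquad\Psi(p,y)=3\big(\ell(p,y)-\ell(0,y)+1\big)\in[0,6].
\]
To check \eqref{eq:descent}, write $g=V(p,y)$, $z=p-u/3$ and $p'=\Pi z$, so that $\|p'-p\|\le\|u\|/3$. If $z\notin\B$, then $p'-z=-(\|z\|-1)p'$ with $\|z\|-1\le\|u\|/3$. In this case Assumption~\ref{ass} gives $\ip g{p'}\ge\ip{V(p',y)}{p'}-\|u\|/3\ge-\|u\|/3$. So in all cases $\ip g{p'-z}\le\|u\|^2/9$. By smoothness,
\[
\ell(p',y)-\ell(p,y)\le\ip g{p'-p}+\tfrac12\|p'-p\|^2\le-\tfrac13\ip gu+\tfrac16\|u\|^2,
\]
which is \eqref{eq:descent}. Since $\SMCal_{V,2}(\cF)\le\sum_\nu\mathcal E(\nu)$, Proposition~\ref{prop:tree} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(a)]
The condition on $T$ implies $Q\le L$. The states are the lists $a=(a_1,\dots,a_Q)\in\B^Q$. Let $q_i(a)$ be the $i$-th query of the root finder on these answers. Take $\theta=\tau^4$, $\omega_i=\theta^{i-1}$, $p(a)=q_Q(a)$, and
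\[
R_i(a,y)=\tfrac12\big(a_i-V(q_i(a),y)\big),\qquad\Psi(a,y)=\tfrac12\sum_{i\le Q}\omega_i\|R_i(a,y)\|^2 .
\]
The move $(i,u)$ replaces $a_i$ by $\Pi(a_i-2u)$. It changes neither $q_1,\dots,q_i$ nor $R_1,\dots,R_{i-1}$. Since $V$ takes values in $\B$, the new $i$-th residual has norm at most $\|R_i-u\|$. The later terms of $\Psi$ grow by at most $\frac12\sum_{j>i}\omega_j\le\theta\omega_i$. So \eqref{eq:descent} holds.

Consider a node $\nu$ with state $a$ and $I_\nu\ne\emptyset$. Let $P$ be the empirical distribution of the outcomes in $I_\nu$.

Suppose first that $\mathcal E(\nu)\le\tau^2|I_\nu|/4$. Taking $f=1$ shows that $\|a_i-V(q_i(a),P)\|\le\tau$ for all $i$. So $a$ is a valid transcript for $P$. This gives $\|V(q_Q(a),P)\|\le\eps$, and then $\|a_Q\|\le\eps+\tau$. As $V(q_Q(a),y)=a_Q-2R_Q(a,y)$, every $f\in\cF$ satisfies
\[
\Big\|\frac1{|I_\nu|}\sum_{t\in I_\nu}f(x_t)V(p(a),y_t)\Big\|\le\|a_Q\|+\tau\le3\eps .
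\]
Such a node contributes at most $9\eps^2|I_\nu|$ to the error. Any other node contributes at most $|I_\nu|\le4\mathcal E(\nu)/\tau^2$. By Proposition~\ref{prop:tree},
\[
\E[\SMCal_{V,2}(\cF)]\le9\eps^2T+16\tau^2T+O\big(\tau^{2-4Q}\,T\,(1/L+\varrho_T)\big)=O(\eps^2T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}(a)]
By Lemma~\ref{lem:eg} in the appendix, $V$ has an $(\eps,\tau)$-root finder with $\tau=\eps^2/64$ and $Q=O(\eps^{-1}\log(1/\eps))$. Then $\tau^{-4Q}=\exp(O(\eps^{-1}\log^2(1/\eps)))$. This is at most $\sqrt{\log T}$ when $\eps$ is a large enough constant multiple of $(\log\log\log T)^2/\log\log T$. Theorem~\ref{thm:equiv}(a) now applies.
\end{proof}

\section{Lower Bounds}

\subsection{From Forecasters to Root Finders}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(b)]
Put $\tau=\eps/8$. Call $\cC\subseteq\cY$ \emph{$k$-hard} if no $k$-query $(\eps,\tau)$-root finder succeeds on all the maps $V(\cdot,y)$ with $y\in\cC$. Suppose that the conclusion fails. By richness, $\cY$ is then $(T+1)$-hard.

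Let $\cC$ be $(k+1)$-hard with $k\ge1$, and let $q\in\B$. Then some answer $a$ makes
\[
\cC'=\{y\in\cC:\|V(q,y)-a\|\le\tau\}
\]
$k$-hard, since otherwise querying $q$ first would give a root finder for $\cC$. In particular $\cC'$ is $1$-hard, so some $y\in\cC'$ has $\|V(q,y)\|>\eps$. Hence $\|a\|\ge\eps-\tau$.

The adversary fixes a finite $\tau$-net of $\B$ and starts with $\cC_1=\cY$. In round $t$, it picks some $y'_t\in\cC_t$ and draws $\xi_t$ uniformly from $[0,1]$. With $\eta=\eps/16$, it plays an outcome $y_t$ such that
\[
V(\cdot,y_t)=(1-\eta)V(\cdot,y_t')+\eta\big(\xi_tV(\cdot,y_+)+(1-\xi_t)V(\cdot,y_-)\big).
\]
After seeing $p_t$, it takes $q$ to be the nearest point of the net. It then obtains an answer $a_t$ and a $(T+1-t)$-hard set $\cC_{t+1}\subseteq\cC_t$ as above. Let $N$ be the number of distinct predictions. We bound the error in two ways.

\emph{Reusing a prediction is costly.} Suppose that $p$ is first predicted in round $s$. For $t>s$ we have $\|V(p,y_t)-a_s\|\le2\eta+2\tau$. So the component of $V(p,y_t)$ along $a_s$ is at least $\eps-3\tau-2\eta=\eps/2$. The error of $p$ is therefore at least $(n_p-1)\eps/2-1$, and
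\[
\Cal_{V,1}\ge\eps T/2-2N .
\]

\emph{Each distinct prediction is costly.} Put $r=\eta\sigma\eps/32$. Call round $t$ \emph{lucky} if $\sum_{i\le t:\,p_i=p_t}V(p_t,y_i)$ has norm below $r$. Given the past and $p_t$, this sum moves along a line at speed at least $\eta\sigma$ as $\xi_t$ varies. So round $t$ is lucky with probability at most $2r/(\eta\sigma)=\eps/16$. A prediction has error at least $r$ unless its last use is lucky. Hence
\[
\E[\Cal_{V,1}]\ge r\,(\E N-\eps T/16).
\]

If $\E N\le\eps T/8$, the first bound gives $\E[\Cal_{V,1}]\ge\eps T/4$. Otherwise the second gives $\E[\Cal_{V,1}]\ge2^{-13}\sigma\eps^3T$. Since $\sigma\le2$, both contradict the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ends}(b)]
Let the outcomes be all the maps allowed by Assumption~\ref{ass}, with $V(p,y)=y(p)$. This function is $1$-rich. By Lemma~\ref{lem:query} in the appendix, finding its roots to a small constant accuracy takes $2^{\Omega(d)}$ queries. Apply Theorem~\ref{thm:equiv}(b).
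\end{proof}

\subsection{Binary Search by Rotations}

The rest of this section proves Theorem~\ref{thm:mono}(b). We first build the search in a space with one coordinate for each vertex of a graph.

Let $D$ be the least integer with $2^{2^D-1}\ge T$, and put $K=4D+2=O(\log\log T)$. Take the complete binary tree of depth $2^D-1$. Number its leaves $1,2,\dots$ from left to right, so that rounds are leaves. Identify each node with the interval $I$ of leaves below it, and write $o$ for the top node.

The vertex set $\cW$ consists of the nodes and some \emph{flags}. Each vertex $v$ has a \emph{release time} $\rel(v)$:
\begin{itemize}[leftmargin=*]
\item a node $I$ is released at time $\min I$;
\item for each node $I$ and each $j\in[D]$, there is a flag $(I,j)$, released at time $\max I+1$;
\item for each internal node $I$, there is a flag $(I,0)$, released at the first leaf of the right child of $I$.
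\end{itemize}
By the choice of $D$, we have $|\cW|\le T^3$.

We define $K$ steps, numbered $0,\dots,K-1$. Each step is a set of arcs, and each arc is \emph{active} at certain times. The first $2D$ steps form stages $j=1,\dots,D$. With $h_j=2^{D-j}$, stage $j$ consists of the following two steps.
\begin{itemize}[leftmargin=*]
\item \emph{Descend.} Each node $I$ whose depth is divisible by $2h_j$ has an arc to every descendant $I'$ that is $h_j$ levels below it. This arc is active at the times $t\in I'$.
\item \emph{Record.} Each node $I$ has an arc to $(I,j)$, active at the times $t\ge\rel(I,j)$.
\end{itemize}
Next comes a \emph{final} step, in which each internal node $I$ has an arc to $(I,0)$, active at the times $t\ge\rel(I,0)$. The remaining $K/2$ steps have no arcs.

The following facts are immediate from the definitions.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Each vertex other than $o$ is the head of exactly one arc, over all steps. Within a step, no vertex is both a head and a tail.
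\item Within a step, the arcs active at time $t$ are vertex-disjoint, and their endpoints are released by time $t$.
\item Release times do not decrease along arcs.
\end{enumerate}
Let $S_{t,k}=\sum(e_{v'}e_v^\top-e_ve_{v'}^\top)$, where the sum is over the arcs $v\to v'$ of step $k$ that are active at time $t$. For a distribution $\lambda$ on rounds, let $S_{\lambda,k}=\E_{t\sim\lambda}S_{t,k}$. Define $z_0=e_o\in\R^{\cW}$ and
\begin{equation}\label{eq:cayley}
z_{k+1}-z_k=S_{\lambda,k}(z_k+z_{k+1}).
\end{equation}
Since $S_{\lambda,k}$ is skew-symmetric, the map $z_k\mapsto z_{k+1}$ is the orthogonal matrix $(\mathrm{Id}-S_{\lambda,k})^{-1}(\mathrm{Id}+S_{\lambda,k})$. So every $z_k$ is a unit vector, and $z_k=z_K$ for $k\ge K/2$.

\begin{lemma}\label{lem:search}
Suppose that $\lambda$ is supported on rounds $t\ge s$, and call $v$ \emph{fresh} if $\rel(v)\ge s$. Then $\|z_k\|_1\le e^K$ for all $k$, and
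\[
\sum_{v\text{ fresh}}z_K(v)^2\ge\frac1{17}.
\]
\end{lemma}

\begin{proof}
\emph{A Markov chain.} Define the weight of an arc to be the $\lambda$-probability that it is active. Fix a step and a tail $v$. Let $w$ be the vector that places the weight of each arc out of $v$ on its head. Then $\|w\|\le\|w\|_1\le1$. By (F1), $S_{\lambda,k}e_v=w$ and $S_{\lambda,k}w=-\|w\|^2e_v$. So the step maps
\[
e_v\longmapsto\frac{(1-\|w\|^2)\,e_v+2w}{1+\|w\|^2}.
\]
It fixes every vertex that lies on no arc of the step. By (F1) and induction, $z_k$ vanishes on the heads of step $k$. It follows that each of the first $K/2$ steps multiplies the $\ell_1$ norm by at most $3$, which gives the first claim.

The images of distinct non-heads have disjoint supports. Hence $z_k(v)^2$ is the law at time $k$ of a Markov chain started at $o$. From a tail $v$, this chain
\begin{itemize}[leftmargin=*]
\item follows an arc of weight $a$ with probability $4a^2/(1+\|w\|^2)^2\ge a^2$;
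\item stays at $v$ with probability at most $(1-\|w\|^2)^2$.
\end{itemize}
By (F3), once the chain is at a fresh vertex, it remains at fresh vertices.

\emph{The intended search.} Let $I_l$ be the ancestor of leaf $s$ at depth $l$, and put $\mu_l=\lambda(I_l)$. Since $\lambda$ has no mass before $s$, three things hold:
\begin{itemize}[leftmargin=*]
\item every node of positive mass that is not an ancestor of $s$ is fresh;
\item every record arc out of $I_l$ has weight $1-\mu_l$;
\item the head of every such record arc is fresh.
\end{itemize}
Let $l^*$ be the largest depth with $\mu_{l^*}\ge1/2$. Say that the chain is \emph{on track} after stage $j$ if it is at $I_l$ with $l=h_j\lfloor l^*/h_j\rfloor$. With $h_0=2^D$, it starts on track.

Suppose that the chain is on track at $I_l$ before stage $j$. Write $I'=I_{l+h_j}$ and $\mu=\lambda(I')$. Say that it \emph{wins} this stage if it moves to $I'$ and then to $(I',j)$. Say that it \emph{loses} if it ends the stage neither on track nor at a fresh vertex. It can lose only by ending at the wrong one of $I_l$ and $I'$. There are two cases.
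\begin{itemize}[leftmargin=*]
\item If $\mu\ge1/2$, the correct node is $I'$. Losing requires staying at $I_l$ in the descend step. Since $\|w\|\ge\mu$, this has probability at most $(1-\mu^2)^2\le4(1-\mu)^2$. Winning has probability at least $\mu^2(1-\mu)^2\ge(1-\mu)^2/4$.
\item If $\mu<1/2$, the correct node is $I_l$. Losing requires moving to $I'$. From there, the chain wins with probability at least $(1-\mu)^2\ge1/4$.
\end{itemize}
In both cases, losing is at most $16$ times as likely as winning.

Now suppose that the chain is on track after stage $D$, so that it is at $I_{l^*}$. Here say that it wins if it ends at a fresh vertex, and that it loses otherwise. If $I_{l^*}$ is the leaf $s$, it is already fresh. If not, then $\mu_{l^*+1}<1/2\le\mu_{l^*}$. The sibling of $I_{l^*+1}$ has positive mass, so it is the right child. Therefore $(I_{l^*},0)$ is fresh, and its arc has weight $1-\mu_{l^*+1}>1/2$. The chain wins with probability at least $1/4$.

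The winning events are disjoint, and each of them ends at a fresh vertex. A run that does not end at a fresh vertex must lose at some point. So ending at a non-fresh vertex is at most $16$ times as likely as ending at a fresh one.
\end{proof}

\subsection{Embedding the Search in a Monotone Map}

We next compress $\R^{\cW}$ to polylogarithmic dimension. Put
\[
\xi=e^{-30K},\qquad\gamma=\xi^5,\qquad d_0=\lceil16\gamma^{-2}\log T\rceil=(\log T)^{O(1)} .
\]
Assign a unit vector $\phi_v\in\R^{d_0}$ to each vertex, and let $\Phi$ be the matrix with these columns. Call a set of vertices \emph{incoherent} if $|\ip{\phi_v}{\phi_{v'}}|\le\gamma$ for all distinct $v,v'$ in it. For vectors $z,z'$ supported on an incoherent set,
\begin{equation}\label{eq:inc}
|\ip{\Phi z}{\Phi z'}-\ip z{z'}|\le\gamma\|z\|_1\|z'\|_1 .
\end{equation}

The natural image $\Phi S_{t,k}\Phi^\top$ of $S_{t,k}$ can have a huge norm, so we switch off the arcs on which the input is small. Doing this slowly keeps the Jacobian almost skew-symmetric. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $[0,\xi^2]$, $\chi=1$ on $[\xi,\infty)$, and $r\chi'(r)\le1/(28K)$. It exists because $\log(\xi/\xi^2)=30K$. For $b\in\R^{d_0}$, define
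\[
N_{t,k}(b)=\sum_{v\to v'}\chi\Big(\sqrt{\ip{\phi_v}b^2+\ip{\phi_{v'}}b^2}\Big)\big(\ip{\phi_v}b\,\phi_{v'}-\ip{\phi_{v'}}b\,\phi_v\big),
\]
where the sum is over the arcs of step $k$ active at time $t$. Note that $N_{t,k}(0)=0$ and $\ip{N_{t,k}(b)}b=0$.

\begin{lemma}\label{lem:twist}
Write $N=N_{t,k}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If the vertices released by time $t$ are incoherent, then $N$ is $3$-Lipschitz on the unit ball, and there $|\ip{N(b)-N(b')}{b-b'}|\le\|b-b'\|^2/(14K)$.
\item If $\cW$ is incoherent and $\|\zeta\|_1\le e^K$, then $\|N(\Phi\zeta)-\Phi S_{t,k}\zeta\|\le e^{-14K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J(c_1,c_2)=(-c_2,c_1)$. On each active arc, $N$ applies the planar map $c\mapsto\chi(\|c\|)Jc$ to $c=(\ip{\phi_v}b,\ip{\phi_{v'}}b)$. The Jacobian of this planar map is $\chi(\|c\|)J$ plus a matrix of norm at most $1/(28K)$.

(i) Let $A$ be any set of at most $1/\gamma$ released vertices. By Gershgorin's theorem, the corresponding columns satisfy $\|\Phi_A\|^2\le2$. Hence, for $\|b\|\le1$, at most $8\xi^{-4}$ released vertices have $|\ip{\phi_v}b|\ge\xi^2/2$. Every arc that contributes to the Jacobian of $N$ at $b$ has such a vertex as an endpoint. So these arcs cover a set $A$ of at most $16\xi^{-4}\le1/\gamma$ vertices.

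By (F2), the Jacobian of $N$ is $\Phi_AM\Phi_A^\top$, where $M$ is block diagonal with the planar Jacobians as its blocks. It has norm at most $3$, and its symmetric part has norm at most $1/(14K)$. Integrating along the segment from $b'$ to $b$ gives (i).

(ii) Let $\zeta_a\in\R^2$ be the restriction of $\zeta$ to an active arc $a$, and let $c_a$ be the vector $c$ of this arc at $b=\Phi\zeta$. By \eqref{eq:inc}, $\|c_a-\zeta_a\|\le\sqrt2\gamma e^K\le\xi^2/2$. The vector to be bounded is $\Phi\delta$, where $\delta_a=\chi(\|c_a\|)Jc_a-J\zeta_a$.

Since $\chi=1$ on $[\xi,\infty)$, we have $\|\delta_a\|\le2\xi$. We also have $\|\delta_a\|\le3\|\zeta_a\|$. Indeed, if $\|\zeta_a\|\le\xi^2/2$ then $\chi(\|c_a\|)=0$, and otherwise $\|c_a\|\le2\|\zeta_a\|$. Therefore $\|\delta\|^2\le6\xi e^K$ and $\|\delta\|_1\le3\sqrt2e^K$. By \eqref{eq:inc},
\[
\|\Phi\delta\|^2\le6\xi e^K+18\gamma e^{2K}\le e^{-28K}.\qedhere
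\]
\end{proof}

We can now define the outcomes. A prediction consists of $2K+1$ blocks in $\R^{d_0}$, written $p=(u_0,\dots,u_K,b_0,\dots,b_{K-1})$. Put $\kappa=\sqrt{1-1/K}$ and $\beta=1/\sqrt{7K}$. For $0\le k<K$, define the blocks of $W_t(p)$ by
\begin{align*}
W_t(p)_{u_0}&=2(u_0-\beta\phi_o),\\
W_t(p)_{b_k}&=b_k-2\kappa u_k-N_{t,k}(b_k),\\
W_t(p)_{u_{k+1}}&=2(u_{k+1}+\kappa u_k-b_k).
\end{align*}
By (F2), $W_t$ depends only on the vectors released by time $t$.

\begin{lemma}\label{lem:valid}
If the vertices released by time $t$ are incoherent, then $W_t/10$ satisfies Assumption~\ref{ass}, and
\[
\ip{W_t(p)-W_t(p')}{p-p'}\ge\frac{\|p-p'\|^2}{14K}\qquad\text{for all }p,p'\in\B .
\]
\end{lemma}

\begin{proof}
Let $A$ be the linear map obtained from $W_t$ by dropping $\phi_o$ and the terms $N_{t,k}$. Its absolute row and column sums are at most $6$, so $\|A\|\le6$. By Lemma~\ref{lem:twist}(i), $W_t$ is $9$-Lipschitz on $\B$, and its norm there is at most $9+2\beta\le10$.

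Put $c_k=u_{k+1}+\kappa u_k-b_k$. Expanding both sides verifies the identity
\[
\ip{b_k}{b_k-2\kappa u_k}+2\ip{u_{k+1}}{c_k}=\|c_k\|^2+\|u_{k+1}\|^2-\kappa^2\|u_k\|^2 .
\]
Sum this over $k$ and add $2\|u_0\|^2$. This gives
\[
\ip{Ap}p\ge\|u_0\|^2+\frac1K\Big(\sum_{k\le K}\|u_k\|^2+\sum_{k<K}\|c_k\|^2\Big)\ge\|u_0\|^2+\frac{\|p\|^2}{7K}.
\]
The last step uses $\|b_k\|^2\le3(\|u_k\|^2+\|u_{k+1}\|^2+\|c_k\|^2)$. Together with Lemma~\ref{lem:twist}(i), this proves the stated inequality. Finally, if $\|p\|=1$, then
\[
\ip{W_t(p)}p\ge\|u_0\|^2+\beta^2-2\beta\|u_0\|\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}(b)]
Take $d=(2K+1)d_0=(\log T)^{O(1)}$. For larger $d$, let $W_t$ be the identity on the extra coordinates; the argument is unchanged.

\emph{The adversary.} Draw the $\phi_v$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Outcomes are maps, with $V(p,y)=y(p)$. The adversary plays $y_t=W_t/10$ if the vertices released by time $t$ are incoherent, and it plays the identity map otherwise. There are finitely many possible outcomes. By Lemma~\ref{lem:valid}, they all satisfy Assumption~\ref{ass} and are strongly monotone. So every mixture has exactly one root.

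The prediction $p_s$ is independent of every $\phi_v$ with $\rel(v)\ge s$. For any fixed $u$ with $\|u\|\le1$, Hoeffding's inequality gives $\Pr[|\ip{\phi_v}u|>\gamma]\le2T^{-8}$. By a union bound over at most $T^6$ events, both of the following hold with probability at least $1-1/T$:
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item $\cW$ is incoherent;
\item for all $s\le T$, every block $u_k$ of $p_s$ satisfies $|\ip{\phi_v}{u_k}|\le\gamma$ whenever $\rel(v)\ge s$.
\end{enumerate}
Assume both. Stop the interaction at any time, and fix a prediction $p$ that has been used. Let $s$ be its first round, and let $\lambda$ be uniform on its rounds. The error of $p$ is $n_p\|W_\lambda(p)\|/10$, where $W_\lambda=\E_{t\sim\lambda}W_t$. It therefore suffices to show that $\|W_\lambda(p)\|=\Omega(1/K)$.

\emph{An approximate root.} With $z_k$ as in \eqref{eq:cayley}, define $p^*$ by
\[
u_k^*=\beta\kappa^k\Phi z_k,\qquad b_k^*=\Phi\zeta_k,\qquad\text{where }\zeta_k=\beta\kappa^{k+1}(z_k+z_{k+1}).
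\]
By \eqref{eq:inc} and Lemma~\ref{lem:search}, $\|\Phi z_k\|^2\le1.1$. So $\|p^*\|^2\le1.1\beta^2(5K+1)\le1$.

All the $u$-blocks of $W_\lambda(p^*)$ vanish. By \eqref{eq:cayley},
\[
b_k^*-2\kappa u_k^*=\beta\kappa^{k+1}\Phi(z_{k+1}-z_k)=\Phi S_{\lambda,k}\zeta_k .
\]
So the $b_k$-block of $W_\lambda(p^*)$ is $\E_{t\sim\lambda}[\Phi S_{t,k}\zeta_k-N_{t,k}(\Phi\zeta_k)]$. Since $\|\zeta_k\|_1\le e^K$, Lemma~\ref{lem:twist}(ii) gives $\|W_\lambda(p^*)\|\le\sqrt Ke^{-14K}$.

\emph{The prediction is far from it.} Let $z$ be the restriction of $z_K$ to the fresh vertices, and put $\psi=\Phi z$. Then $\|\psi\|^2\le1.1$. For $K/2\le k\le K$, we have $z_k=z_K$ and $\kappa^k\ge1/2$. By Lemma~\ref{lem:search}, \eqref{eq:inc} and (E2),
\[
\ip{u_k^*-u_k}\psi\ge\frac\beta2\Big(\frac1{17}-\gamma e^{2K}\Big)-\gamma e^K\ge\frac\beta{40}.
\]
Thus $\|u_k^*-u_k\|\ge\beta/42$ for each of these $k$, and
\[
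\|p-p^*\|\ge\frac\beta{42}\sqrt{K/2}\ge\frac1{160}.
\]
The inequality of Lemma~\ref{lem:valid} passes to the average $W_\lambda$. We conclude that
\[
\|W_\lambda(p)\|\ge\frac{\|p-p^*\|}{14K}-\|W_\lambda(p^*)\|\ge\frac1{2500K}.\qedhere
\]
\end{proof}

\begin{remark}[Affine maps and zero-sum games]\label{rem:games}
If $d$ may be polynomial in $T$, take $\chi\equiv1$ and $\gamma=\xi^5/|\cW|$. The Gram matrix of any incoherent set is then within $\xi^5$ of the identity. Also $N_{t,k}=\Phi S_{t,k}\Phi^\top$ is skew-symmetric, so both parts of Lemma~\ref{lem:twist} are immediate. The lower bound therefore holds for affine maps $W_t(p)=M_tp-g$.

It also holds for the doubled maps $(p,p')\mapsto(M_tp-g,\,M_t^\top p')$, to which the proof of Lemma~\ref{lem:valid} applies as well. Let $H$ and $S$ be the symmetric and skew-symmetric parts of $M_t$. In the coordinates $x=(p+p')/\sqrt2$ and $x'=(p-p')/\sqrt2$, the doubled map is $(\nabla_xF,-\nabla_{x'}F)$, where
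\[
F(x,x')=\tfrac12x^\top Hx+x^\top Sx'-\tfrac12x'^\top Hx'-\tfrac1{\sqrt2}\ip g{x-x'} .
\]
So error $\Omega(T/\log\log T)$ is unavoidable even for the saddle point of a convex--concave quadratic.
\end{remark}

\begin{thebibliography}{DFGSZ24}\small
\bibitem[BPS09]{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. COLT, 2009.
\bibitem[CLNR26]{CLNR26} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245.
\bibitem[DDFG24]{DDFG24} Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. STOC, 2024.
\bibitem[DFGSZ24]{DFGSZ24} C.~Daskalakis, G.~Farina, N.~Golowich, T.~Sandholm, and B.~H.~Zhang. A lower bound on swap regret in extensive-form games. arXiv:2406.13116.
\bibitem[FGMS25]{FGMS25} M.~Fishelson, N.~Golowich, M.~Mohri, and J.~Schneider. High-dimensional calibration from swap regret. NeurIPS, 2025.
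\bibitem[FM26]{FM26} M.~Fishelson and M.~Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740.
\bibitem[FP26]{FP26} G.~Farina and J.~C.~Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592.
\bibitem[FS97]{FS97} Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem[GKR23]{GKR23} P.~Gopalan, M.~Kim, and O.~Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. NeurIPS, 2023.
\bibitem[HHL09]{HHL09} A.~Harrow, A.~Hassidim, and S.~Lloyd. Quantum algorithm for linear systems of equations. \emph{Phys. Rev. Lett.}, 2009.
\bibitem[HK07]{HK07} E.~Hazan and S.~Kale. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. NeurIPS, 2007.
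\bibitem[HK12]{HK12} E.~Hazan and S.~Kakade. (Weak) calibration is computationally hard. COLT, 2012.
\bibitem[HKRR18]{HKRR18} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
\bibitem[HLSS25]{HLSS25} L.~Hu, H.~Luo, S.~Senapati, and V.~Sharan. Efficient swap multicalibration of elicitable properties. arXiv:2511.04907.
\bibitem[HPV89]{HPV89} M.~Hirsch, C.~Papadimitriou, and S.~Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 1989.
\bibitem[KL15]{KL15} Z.~Karnin and E.~Liberty. Online PCA with spectral bounds. COLT, 2015.
\bibitem[Kor76]{Kor76} G.~Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 1976.
\bibitem[LBPK26]{LBPK26} J.~Lu, K.~Balasubramanian, A.~Podkopaev, and S.~P.~Kasiviswanathan. Sample complexity of multicalibration for multilevel properties. arXiv:2608.04288.
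\bibitem[NR23]{NR23} G.~Noarov and A.~Roth. The scope of multicalibration: Characterizing multicalibration via property elicitation. arXiv:2302.08507.
\bibitem[Pen25]{Peng25} B.~Peng. High dimensional online calibration in polynomial time. 2025.
\bibitem[PR24]{PR24} B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC, 2024.
\bibitem[Rub16]{Rub16} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
\bibitem[SPWZ14]{SPWZ14} I.~Steinwart, C.~Pasin, R.~Williamson, and S.~Zhang. Elicitation and identification of properties. COLT, 2014.
\bibitem[Tan26]{Tang26} J.~Tang. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.
\bibitem[vEB75]{vEB75} P.~van Emde Boas. Preserving order in a forest in less than logarithmic time. FOCS, 1975.
\end{thebibliography}

\appendix
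\section{Appendix}

The two facts about root finding below are versions of known results. We prove them in the form that we need. The first uses the extragradient method \cite{Kor76}.

\begin{lemma}\label{lem:eg}
For $0<\eps\le1/2$, every monotone $V$ has an $(\eps,\eps^2/64)$-root finder with $O(\eps^{-1}\log(1/\eps))$ queries.
\end{lemma}

\begin{proof}
Put $\mu=\eps/2$, $\tau=\eps^2/64$ and $U(p)=V(p,P)+\mu p$. The map $U$ is $2$-Lipschitz and $\mu$-strongly monotone, and it has a root $p^\circ\in\B$. One iteration maps $p$ to $p^+$, where
\[
p'=\Pi(p-U(p)/4),\qquad p^+=\Pi(p-U(p')/4).
\]
The optimality conditions of the two projections give
\begin{align*}
\|p^+-p^\circ\|^2&\le\|p-p^\circ\|^2-\tfrac12\ip{U(p')}{p'-p^\circ}-\|p-p'\|^2-\|p'-p^+\|^2+\tfrac12\ip{U(p')-U(p)}{p'-p^+}\\
&\le\|p-p^\circ\|^2-\tfrac\mu2\|p'-p^\circ\|^2-\tfrac34\|p-p'\|^2\\
&\le(1-\mu/4)\|p-p^\circ\|^2 .
\end{align*}
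Errors of size $\tau$ in the two evaluations move $p^+$ by at most $\tau$. Starting from $0$, the distance to $p^\circ$ after $k$ iterations is thus at most $(1-\mu/8)^k+8\tau/\mu$. This is at most $\eps/2$ for $k=\lceil16\eps^{-1}\log(4/\eps)\rceil$. Since $\|V(p^\circ,P)\|\le\mu$, the last iterate $p$ has $\|V(p,P)\|\le\eps$.
\end{proof}

The second is an exponential query lower bound for Brouwer fixed points. Such bounds originate in \cite{HPV89}, and a Euclidean construction is given in \cite{Rub16}. The proof below uses their idea of hiding a long path.

\begin{lemma}\label{lem:query}
There is an absolute constant $\eps_0>0$ such that, for all large $d$, a deterministic algorithm needs $2^{\Omega(d)}$ exact queries to find a point $p$ with $\|y(p)\|\le\eps_0$ for every map $y$ allowed by Assumption~\ref{ass}.
\end{lemma}

\begin{proof}
\emph{A map on sequences.} We work with finitely supported real sequences, with standard basis $e_0,e_1,\dots$. Let $h$ be the piecewise linear path with $h(j)=e_j$ for integers $j\ge0$, and with $h(s)=e_0$ for $s<0$. Given a sequence $c$, put
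\[
x_j=\Big(c_j-\max_{|i-j|\ge2}c_i\Big)_+ .
\]
The support of $x$ lies in that of $c$, and any two of its elements are adjacent. So $x=r\,h(s)$ for some $r,s\ge0$. Define
\[
G(c)=(1-\alpha(r))\,e_0+\alpha(r)\,h(s+\beta(r)).
\]
Here $\alpha(r)=\min(1,4r)$, while $\beta(r)$ equals $-2$ for $r\le1/4$, equals $1$ for $r\ge1/2$, and is linear in between. Thus $G(c)$ is a probability vector. If $c$ is supported on $\{0,\dots,t-1\}$, then $G(c)$ is supported on $\{0,\dots,t\}$.

\emph{$G$ is Lipschitz.} Compare $c$ and $c'$, where $r\le r'$. Put $\Delta=\|x-x'\|_1$, so that $\Delta\le8\|c-c'\|_\infty$. Then $r'-r\le\Delta$ and $r\|h(s)-h(s')\|_1\le2\Delta$. For all $s,s'$ we have $\|h(s)-h(s')\|_1\le2\min(1,|s-s'|)$, and for $s,s'\ge0$ we have $\|h(s)-h(s')\|_1\ge\min(1,|s-s'|)$. Hence
\[
\|G(c)-G(c')\|_1\le2|\alpha(r)-\alpha(r')|+2|\beta(r)-\beta(r')|+8r\min(1,|s-s'|)\le48\Delta .
\]
So $G$ is $\Lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$, with $\Lambda=384$.

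\emph{$G$ moves every point.} Suppose that $c=G(c)$. There are three cases.
\begin{itemize}[leftmargin=*]
\item If $r\ge1/4$, then $c$ lies on the path $h$. So $x=c$ and $r=1$, which gives $h(s)=h(s+1)$.
\item If $0<r<1/4$, then the support of $c$ contains $\lceil s\rceil$ and has no element above $\max(0,\lceil s\rceil-2)$. So $s=0$ and $c=e_0$, which gives $r=1$.
\item If $r=0$, then again $c=e_0$ and $r=1$.
\end{itemize}
Each case is a contradiction. Now consider the points $c=(1-a)e_0+a\,h(s')$ with $a\in[0,1]$ and $s'\ge0$; these include the whole range of $G$. On them, $\|c-G(c)\|_\infty$ is positive, continuous in $(a,s')$, and $1$-periodic in $s'$ for $s'\ge10$. By compactness, it is at least an absolute constant $\delta_0>0$. For an arbitrary $c$, it follows that
\[
\Lambda\|c-G(c)\|_\infty\ge\|G(c)-G(G(c))\|_\infty\ge\delta_0 .
\]

\emph{The hard instance.} Put $\gamma=\delta_0/(4\Lambda)$. For unit vectors $\phi_0,\dots,\phi_Q\in\R^d$, let $c_j(p)=(\ip{\phi_j}p-\gamma)_+$ for $j\le Q$, and let $c_j(p)=0$ for $j>Q$. Define
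\[
F(p)=\sum_{j\le Q}G_j(c(p))\,\phi_j,\qquad y(p)=\frac{p-F(p)}{\Lambda+1}.
\]
The map $F$ is $\Lambda$-Lipschitz and takes values in $\B$, so $y$ satisfies Assumption~\ref{ass}.

Choose $\phi_0$ arbitrarily. On receiving the query $q_t$, choose $\phi_t$ so that its inner products with $q_1,\dots,q_t$ and with $\phi_0,\dots,\phi_{t-1}$ are at most $\gamma$ in absolute value. A random normalized sign vector works with positive probability when $4Qe^{-\gamma^2d/2}<1$. With these choices, $c(q_t)$ is supported on $\{0,\dots,t-1\}$. So the answer $y(q_t)$ is determined by the vectors chosen so far.

Suppose that the last query satisfies $\|q_Q-F(q_Q)\|\le\gamma$, and write $c=c(q_Q)$. For $j\le Q$, we get $|\ip{\phi_j}{q_Q}-G_j(c)|\le2\gamma$, and so $|c_j-G_j(c)|\le3\gamma$. For $j>Q$, both $c_j$ and $G_j(c)$ vanish. This contradicts $\|c-G(c)\|_\infty\ge4\gamma$. The lemma follows with $\eps_0=\gamma/(\Lambda+1)$.
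\end{proof}

\end{document}
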